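# TERRIER: Near-Optimal Residual Proximity with Few Gateways in Undirected and Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ well-chosen gateways would almost cut a source off from a target. Can we find a few nodes that do equally well? Greedy selection is near-optimal for the proximity that is *removed*, but it may need $\Omega(n)$ nodes to match the proximity that two optimal gateways *leave*. We solve this problem with a budget polynomial in $k$ and in the logarithm of the input size, for undirected graphs and for directed acyclic graphs.

For these graphs: (a) at any fixed restart probability, a randomized polynomial-time algorithm finds $O(k^4\log^4N+k\log(1/\varepsilon))$ nodes that leave at most $1+\varepsilon$ times the proximity left by the best $k$, where $N$ is the input size; (b) the same method approximates the minimum-cardinality $L$-length-bounded cut within $O(\mathrm{OPT}^2\log^3n\log(L+2))$; (c) for simple graphs with unit lengths and costs, this lowers the ratios $O(\sqrt n)$ for node cuts and $O(n^{2/3})$ for edge cuts to $\tilde O(n^{2/5})$ and $\tilde O(n^{4/7})$.

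**Keywords:** Gateway, Random Walk with Restart, Length-Bounded Cut, Approximation.

## 1 Introduction

How much of the connection between a source and a target survives when the best $k$ gateways are closed? Tong et al. [18] measure the connection by the proximity $r$ of random walk with restart. They prove that the removed proximity is sub-modular, so their greedy algorithm BASSET removes a $1-1/e$ fraction of the most that can be removed. Often, however, the remainder is what matters:

1. In immunization, a plan that leaves a third of the exposure is a poor substitute for one that leaves a millionth.
2. In network defense, the loss is the probability that an intruder passes *none* of the guarded nodes.
3. To delay an intruder, we must destroy *every* short path. This is the length-bounded cut problem [2], a limiting case of minimizing the remaining proximity.

Let $r^*$ be the least proximity that $k$ gateways can leave. If $r^*=0$, a minimum cut finds them. Otherwise, sub-modularity only shows that about $k\ln(r/(\varepsilon r^*))$ greedy nodes leave at most $(1+\varepsilon)r^*$. That logarithm can be linear in the number of nodes, and greedy selection can really need so many. We give the following results for undirected graphs and for acyclic graphs:

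- An algorithm that leaves at most $(1+\varepsilon)r^*$, however small $r^*$ is. For fixed restart probability and $\varepsilon$, it uses $\mathrm{poly}(k,\log N)$ nodes (Theorem 2).
- An algorithm that finds a length-bounded cut of size $O(k^3\log^3n\log(L+2))$ whenever one of size $k$ exists (Theorem 3).
- The ratios $\tilde O(n^{2/5})$ and $\tilde O(n^{4/7})$ for node and edge length-bounded cuts in simple graphs with unit lengths and costs (Corollary 1). To our knowledge, these are the first polynomial improvements on [2].

All three follow from one combinatorial statement (Theorem 1). We make no claim for general directed graphs.

Section 2 states the problems, and Section 3 introduces the score that we optimize. Section 4 contains the algorithms and their analysis. Section 5 compares them with the alternatives, Section 6 discusses earlier work, and Section 7 concludes.

**Table 1.** Symbols

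| Symbol | Meaning |
|---|---|
| $n$, $N$ | number of nodes; input length in bits |
| $\mathcal S,\mathcal T$ | source group; target group |
| $U$ | the eligible nodes, which may be closed |
| $1-c$, $\kappa$ | restart probability; $\kappa=1/(1-c)$ |
| $r_I$ | proximity from $\mathcal S$ to $\mathcal T$ when the nodes of $I$ are sinks |
| $r$, $r^*$ | $r_\emptyset$; the least $r_I$ over sets of at most $k$ eligible nodes |
| $a(I)$ | attenuation $\log(r/r_I)$, with $\log$ in base 2 |
| $H_F(x,y)$ | probability that the conditioned walk from $x$ visits $y$ before $F$ |

## 2 Problem Definitions

The notation is collected in Table 1. The graph has non-negative rational weights $w(u,v)$ and weighted out-degrees $d(u)$. It is *undirected* if $w$ is symmetric, and *acyclic* if it has no directed cycle. Its normalized adjacency matrix is $\mathbf A(v,u)=w(u,v)/d(u)$, with a zero column when $d(u)=0$.

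Closing a set $I$ turns its nodes into sinks: $\mathbf A_I$ is $\mathbf A$ with the columns of $I$ set to zero. For disjoint groups $\mathcal S,\mathcal T$, let $U$ consist of all other nodes. For $I\subseteq U$, put

$$r_I=(1-c)\sum_{u\in\mathcal S,\,v\in\mathcal T}\ \sum_{j\ge0}(c\mathbf A_I)^j(v,u).$$

The 'gateway-ness' score of [18] is $r-r_I$. It is monotone, and it is sub-modular by [18, Theorem 1].

*Problem 1.* **(Residual-Gateway)**

**Given:** An undirected or acyclic weighted graph, groups $\mathcal S,\mathcal T$, a rational $c\in(0,1)$, a budget $1\le k\le n$, and $\varepsilon\in(0,1)$;

**Find:** A small set $J\subseteq U$ with $r_J\le(1+\varepsilon)r^*$.

*Problem 2.* **(Length-Bounded Cut)**

**Given:** An undirected or acyclic graph with non-negative integer edge lengths, nodes $s,t$, a set $U$ of eligible nodes other than $s,t$, and an integer $L\ge0$;

**Find:** A smallest subset of $U$ that meets every $s$–$t$ path of length at most $L$.

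We assume that Problem 2 is feasible. It includes edge cuts: double all lengths and $L$, subdivide every edge at its midpoint, and make only the midpoints eligible.

## 3 Proposed 'Attenuation' Score

Gateway-ness hardly distinguishes between two sets that both remove nearly everything. We use the *attenuation* $a(I)=\log(r/r_I)$ instead, and first express it through a Markov chain.

### 3.1 The Conditioned Walk

Add two artificial states $s$ and $t$, which are counted in $n$ in the analysis. Define a sub-stochastic matrix $M$ by

$$M(s,u)=1/|\mathcal S|\ \ (u\in\mathcal S),\qquad M(u,v)=c\mathbf A(v,u),\qquad M(v,t)=1-c\ \ (v\in\mathcal T).$$

The total weight of the $s$–$t$ walks that avoid $I$ is $r_I/|\mathcal S|$.

Assume $r>0$. Let $h(v)$ be the probability of reaching $t$ from $v$, and discard the states with $h(v)=0$. The *conditioned walk* has transition probabilities $P(u,v)=M(u,v)h(v)/h(u)$ and stops at $t$.

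For $F\subseteq U$ and $x,y\notin F$, start this walk at $x$ and kill it on $F$. Let $H_F(x,y)$ be the probability that it visits $y$, and $G_F(x,y)$ the expected number of visits. By the definition of $P$ and the strong Markov property,

$$H_F(s,t)=2^{-a(F)},\qquad H_F(x,t)\ge H_F(x,y)\,H_F(y,t).\tag{1}$$

A closed walk has the same weight under $P$ as under $M$. Hence $1\le G_F(y,y)\le\sum_jc^j=\kappa$.

If the graph is undirected, put $\nu(u)=d(u)h(u)^2$. Then $\nu(u)P(u,v)=c\,w(u,v)h(u)h(v)$ is symmetric, so $\nu(x)G_F(x,y)=\nu(y)G_F(y,x)$. Since $G_F(x,y)=H_F(x,y)G_F(y,y)$, we obtain

$$H_F(x,y)\ \ge\ \frac{\nu(y)}{\kappa\,\nu(x)}\,H_F(y,x)\qquad(x,y\in U\setminus F).\tag{2}$$

Everything here remains true if a set $J$ with $r_J>0$ is first deleted from $M$, without renormalizing. In that case $a(F)$ means $\log(r_J/r_{J\cup F})$.

### 3.2 Loop-Erased Samples

Our algorithm works with simple paths. We get them by erasing the loops of a sampled walk in the order in which they form. The next lemma shows that such a path rarely exhibits a connection that is improbable for the walk.

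**Lemma 1. Reliability of samples.** *Let $F\subseteq U$ and $x,y\notin F$. The loop erasure of the conditioned walk from $s$ contains an $F$-avoiding subpath from $x$ to $y$ with probability at most $\kappa^{|F|}H_F(x,y)$.*

**Proof:** Let every state $u\ne t$ independently choose a successor according to $P(u,\cdot)$. Let $\mathcal A_F$ be the event that the choices of the states outside $F$ form no cycle, and put $Z_F=\Pr(\mathcal A_F)$. We use two classical facts.

- By the matrix-tree theorem, $Z_F$ is the principal minor of $\mathbf I-P$ on the states outside $F\cup\{t\}$.
- By Wilson's theorem [19], given $\mathcal A_F$, the successor path from any state to $F\cup\{t\}$ is distributed as the loop erasure of the walk stopped there.

Let $\mathcal E$ be the event that the successors lead from $x$ to $y$ without meeting $F$. The probability in the lemma is at most

$$\Pr(\mathcal E\mid\mathcal A_\emptyset)\le\frac{\Pr(\mathcal E\cap\mathcal A_F)}{Z_\emptyset}\le\frac{Z_F}{Z_\emptyset}H_F(x,y).$$

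By Cramer's rule, $Z_{F'\cup\{f\}}/Z_{F'}=G_{F'}(f,f)\le\kappa$ for $f\notin F'$. Therefore $Z_F/Z_\emptyset\le\kappa^{|F|}$. □

## 4 TERRIER: Proposed Solutions

We first develop the routine shared by both problems. We then present TERRIER-R for Problem 1 and TERRIER-L for Problem 2.

### 4.1 Computational Challenges

It is easy to test a candidate set and, if it is poor, to produce a likely or short path around it. One would like to collect such paths and take a minimum cut of their union. However, the union contains paths that are spliced from very many pieces. These can be extremely unlikely or long, so a good solution need not cut them.

Theorem 1 overcomes this by choosing the candidates carefully. If all candidates fail, then *every* set of $k$ nodes can be bypassed using only $O(k^2\log^2n)$ pieces.

Let $U$ be a set of at most $n$ elements, each with an integer *height* $\mathrm{ht}(u)$. Let $s,t$ be two further elements.

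- A *route* is a sequence $s,u_1,\dots,u_p,t$ of distinct elements, with $u_i\in U$, such that $\mathrm{ht}(u_j)\ge\mathrm{ht}(u_i)-1$ whenever $i<j$.
- A *checker* receives a set $C\subseteq U$. It either accepts $C$ or returns a route that avoids $C$.
- For $F\subseteq U$, an *$F$-step* is an ordered pair $(x,y)$ on one returned route, such that the part of the route between them, ends included, avoids $F$. If $y$ precedes $x$ on the route, the step is *backward*. We then also require $x,y\in U$ and $|\mathrm{ht}(x)-\mathrm{ht}(y)|\le1$.

In an acyclic graph we take heights equal to twice the rank in a topological order. Every path is then a route, and there are no backward steps.

Throughout, put

$$q=18\lceil\log 2n\rceil,\qquad K=2kq,\qquad \mu=20K^2,\qquad R=(K+1)(2qn+1).$$

Thus $K=O(k\log n)$ and $\mu=O(k^2\log^2n)$.

**Theorem 1. Core Theorem.** *For any checker, Alg. 1 below runs in deterministic polynomial time and makes at most $R$ queries, each of size at most $K$. When it stops, P1 or P2 holds.*

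*P1. The checker has accepted a set.*

*P2. For every $F\subseteq U$ with $|F|\le k$, a chain of at most $\mu$ $F$-steps leads from $s$ to $t$.*

The algorithm uses the following lemma to avoid relying on one element too often. For sets $E_1,\dots,E_p$, call an interval of indices $[i,j]$ *admissible* if $i=j$ or $E_i\cap E_j\ne\emptyset$.

**Lemma 2. Sparse shortcuts.** *In polynomial time, $\{1,\dots,p\}$ can be partitioned into admissible intervals so that each element belongs to $E_i\cup E_j$ for at most $3(\lfloor\log p\rfloor+1)$ of the intervals $[i,j]$.*

**Proof:** Repeatedly pick a longest admissible interval all of whose indices are still uncovered.

If both ends of an admissible interval are uncovered, then the whole interval is uncovered. Otherwise, the first picked interval that meets it would lie strictly inside it, and would not have been a longest choice.

Suppose that $z$ belongs to $E_i\cup E_j$ for four picked intervals with sizes in $[2^e,2^{e+1})$. Consider the moment just before the first of the four is picked. Take an index whose set contains $z$ from the leftmost of them, and another from the rightmost. These indices span an uncovered admissible interval that contains the two middle ones. Its size exceeds $2^{e+1}$, contradicting the next pick. So each of the $\lfloor\log p\rfloor+1$ size classes contributes at most three intervals. □

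**Grades.** Replace each element $u_j$ of a returned route by the pair $(u_j,\gamma_j)$, where $\gamma_j=\max_{i\le j}\mathrm{ht}(u_i)$ is its *grade*. Since $\gamma_j\in\{\mathrm{ht}(u_j),\mathrm{ht}(u_j)+1\}$, there are at most $2n$ such pairs. We call them *labels*. We also treat $s$ and $t$ as labels, of grades $-\infty$ and $+\infty$.

Grades never decrease along a route. To query a set of labels, we query their underlying elements.

**Rails.** A *rail* is a sequence of labelled *positions* from $s$ to $t$, with an arc from each position to the next. Several positions may have the same label. The algorithm builds *generations* $0,1,\dots,K+1$ with the following invariant:

> $(*)$ Generation $i$ consists of $i$ rails. Each has an interior position, and no two share one. Grades never decrease along a rail. Each label other than $s,t$ occurs at no more than $q$ positions of the generation.

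---

**Algorithm 1.** RAILS

Start with no rails. Stop as soon as the checker accepts or returns the route $(s,t)$. For $i=0,\dots,K$, build generation $i+1$ as follows.

1. Put a *marker* on the first interior position of each of the $i$ rails. Call $s$ and the positions before the markers *left*. Call $t$ and the positions after the markers *right*.
2. Query the labels of the markers. On the returned route, take the first label that has a right position, say $y$. Take the last label at or before it that has a left position, say $x$. The part of the route between these labels is a *segment* from $x$ to $y$.
3. If $y\ne t$, move the marker of the rail of $y$ to $y$. The positions that thereby become left are *released* by this segment. Return to step 2.
4. Take the last segment, then the segment that released its start, and so on, until a segment starts at $s$. Number these segments $\sigma_1,\dots,\sigma_p$ in order of discovery, with $\sigma_j$ going from $x_j$ to $y_j$.
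5. Apply Lemma 2 to the sets of interior labels of $\sigma_1,\dots,\sigma_p$. For each interval $[j,l]$, form a *link* from $x_j$ to $y_l$. If $j=l$, the link is $\sigma_j$. Otherwise, it follows $\sigma_j$ to its first interior label that is also interior to $\sigma_l$, and then follows $\sigma_l$.
6. Add all links, creating new positions for their interior labels. For each interval $[j,l]$ with $l<p$, delete the old arcs and positions strictly between $x_{l+1}$ and $y_l$. The new rails are the sequences obtained by following arcs from $s$.

---

**Proof of Theorem 1.** An acceptance gives P1. The route $(s,t)$ gives P2 with a single step. So suppose that neither occurs.

*The invariant.* The route in step 2 avoids the labels of the markers. By the choice of $x$ and $y$, the interior labels of a segment therefore occur nowhere in generation $i$. (The positions $x$ and $y$ may have the same label. The segment then has no interior and becomes a single arc.)

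Each execution of step 3 advances a marker. Hence one generation takes at most $2qn+1$ queries, each of size at most $i\le K$. In particular, $p\le2qn+1<2^{q/3}$.

The interior labels of a link are distinct. By Lemma 2, each label receives at most $3(\lfloor\log p\rfloor+1)\le q$ new positions, and a label that receives any had no old positions. This preserves the bound $q$.

For $l<p$, the position $x_{l+1}$ was released by $\sigma_l$. It lies on the rail of $y_l$, strictly before $y_l$, and not before the previous location of the marker. So if $l<l'<p$ concern the same rail, then along that rail

$$x_{l+1}<y_l\le x_{l'+1}<y_{l'}.$$

The deleted parts are thus disjoint, and no end of a link is deleted. In step 6, each $x_{l+1}$ exchanges its outgoing arc for a link, and each $y_l$ exchanges its incoming arc for a link. Every remaining interior position has one incoming and one outgoing arc, while $s$ and $t$ gain one arc each.

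Following arcs from $s$ therefore gives $i+1$ rails with disjoint interiors; anything else is discarded. A rail without interior could only come from the route $(s,t)$. Every arc joins equal labels or consecutive labels of a route, so grades never decrease. This proves $(*)$, the query bounds and the running time.

*Property P2.* Fix $F$ with $|F|\le k$. Its elements have at most $2k$ labels, which occupy at most $K$ positions in each generation. Removing these positions splits the rails of generation $i$ into at most $i+K$ *stretches*. Here each rail has its own copies of $s$ and $t$.

An *$i$-ride* is an ordered pair of labels $(x,y)$ that occur in one stretch of generation $i$, with $\mathrm{grade}(x)\le\mathrm{grade}(y)$. A *graded step* is defined in the same way, with an $F$-avoiding part of a returned route in place of the stretch. If a graded step runs against its route, its ends have equal grades, so their heights differ by at most one. Every graded step thus gives an $F$-step.

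Generation $K+1$ has a rail that avoids $F$. So a single $(K+1)$-ride leads from $s$ to $t$.

Now let $0\le i\le K$. Suppose that we have a chain from $s$ to $t$ made of graded steps and at most $2K+1$ rides of generation $i+1$. We transform it in two stages.

1. *Expand.* Trace each $(i+1)$-ride along its rail. It alternates between parts of old rails and parts of links. Each part of an old rail is an $i$-ride, possibly with equal ends. Each part of a link is a *block* of at most two graded steps. This also holds for a ride that runs against its rail, because all grades along it are then equal. Every block, except possibly the first one in each expanded ride, directly follows an $i$-ride.

2. *Compress.* While two $i$-rides anywhere in the chain use the same stretch, replace them and everything between them by one $i$-ride in that stretch. This is a valid ride because grades never decrease along the chain.

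Afterwards, at most $i+K\le2K$ rides remain. A surviving block that directly followed an $i$-ride still does. Hence at most $2K+(2K+1)$ of the new blocks survive, and the number of graded steps has grown by at most $8K+2$.

Apply this for $i=K,\dots,0$. Generation 0 has no rides, so the final chain consists of at most $(K+1)(8K+2)\le\mu$ graded steps. □

The bound is polynomial because we compress the *whole* chain at once. Compressing each ride separately would multiply the number of pieces in every generation.

### 4.2 TERRIER-R for Problem 1

**TERRIER-R Algorithm.** If $r_I>0$, then some simple path of weight $2^{-O(nN)}$ avoids $I$. So we can compute an integer $\Lambda=O(nN)$, $\Lambda\ge2$, that bounds every finite attenuation. Put

$$b=\lceil\log(4n^2R\,\kappa^{k+1})\rceil=O(\log n+k\log\kappa).$$

For an integer $\lambda\ge1$, let $\delta=\lambda+b$. In an undirected graph we use the heights $\mathrm{ht}(u)=\lfloor\log\nu(u)/\delta\rfloor$. In an acyclic graph we use the topological heights.

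The *$\lambda$-checker* accepts $C$ if $a(C)\ge\lambda$. Otherwise, it samples the loop erasure of the conditioned walk from $s$, given that the walk avoids $C$. It returns $s$, the eligible nodes of this path in order, and $t$. If that sequence is not a route, the run of Alg. 1 is abandoned.

---

**Algorithm 2.** TERRIER-R

1. If at most $k$ eligible nodes separate $\mathcal S$ from $\mathcal T$, find them by a minimum cut and return them.
2. Set $J=\emptyset$ and $B=\lceil3\mu\ln\Lambda\rceil$. From now on, return $J$ as soon as $r_J=0$.
3. Perform $B$ rounds. In each round, build the conditioned walk with $J$ deleted. For each $\lambda=1,\dots,\Lambda$, make $N+\lceil\log B\rceil$ independent runs of Alg. 1 with the $\lambda$-checker. Add to $J$ the accepted set of largest attenuation, if there is one.
4. Repeat $\lceil k(3\mu(b+1)+1+\ln(1/\varepsilon))\rceil$ times, or until $J=U$: add the eligible node that decreases $r_J$ most.
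5. Return $J$.

---

**Analysis of TERRIER-R.** Each round obtains a $1/(3\mu)$ share of the missing attenuation, up to a small additive loss.

**Lemma 3. Progress in one round.** *Suppose that some $F\subseteq U$ with $|F|\le k$ has $a(F)>3\mu(\lambda+b)$. Then a run of Alg. 1 with the $\lambda$-checker ends in an acceptance with probability at least $1/2$.*

**Proof:** Call a sampled path *misleading* if, for $F'=F$ or $F'=\emptyset$, it contains an $F'$-avoiding subpath from some $x$ to some $y$ with

$$H_{F'}(x,y)<\kappa2^{-\delta}.$$

The checker samples only when the walk avoids $C$ with probability greater than $2^{-\lambda}$. Conditioning on that event raises probabilities by at most $2^\lambda$. By Lemma 1, given all earlier answers, a sample is misleading with probability at most

$$2^\lambda\cdot2n^2\cdot\kappa^k\cdot\kappa2^{-\delta}\le\frac1{2R}.$$

So with probability at least $1/2$, no sample of the run is misleading. Assume this.

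First, the run is not abandoned. This is clear for acyclic graphs. In an undirected graph, suppose that the eligible node $y$ follows the eligible node $x$ on a sample. By (2),

$$1\ge H_\emptyset(y,x)\ge2^{-\delta}\,\nu(x)/\nu(y).$$

Hence $\mathrm{ht}(y)\ge\mathrm{ht}(x)-1$, as required.

Second, every $F$-step $(x,y)$ has $H_F(x,y)\ge2^{-3\delta}$. Since $F\subseteq U$, the sampled subpath between $x$ and $y$ avoids $F$. If the step is not backward, the bound is immediate. If it is backward, the graph is undirected and $H_F(y,x)\ge\kappa2^{-\delta}$. The heights differ by at most one, so $\nu(y)/\nu(x)\ge2^{-2\delta}$. Now (2) gives the bound.

If P2 held, then (1) would give $2^{-a(F)}\ge2^{-3\mu\delta}$, contrary to the hypothesis. So P1 holds. □

**Theorem 2. Effectiveness and efficiency of TERRIER-R.** *On an undirected or acyclic graph, Alg. 2 runs in expected time polynomial in $N$. It returns a set $J$ with*

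$$|J|=O\!\left(k^3\log^4N+k^4\log^2N\,\log\frac1{1-c}+k\log\frac1\varepsilon\right).$$

*With probability at least $1-2^{-N}$, it satisfies $r_J\le(1+\varepsilon)r^*$.*

**Proof:** *Effectiveness.* Step 1 handles $r^*=0$. Otherwise, let $F$ be optimal and let $\Gamma=\log(r_J/r^*)$ be the current gap. Initially $\Gamma\le\Lambda$, and $\Gamma$ never increases.

With $J$ deleted, the set $F\setminus J$ has attenuation at least $\Gamma$, because $r_{J\cup F}\le r^*$. Let

$$\lambda=\lceil\Gamma/(3\mu)\rceil-b-1.$$

If $\Gamma>3\mu(b+1)$, then $1\le\lambda\le\Lambda$ and $3\mu(\lambda+b)<\Gamma$. By Lemma 3, the round decreases $\Gamma$ by at least $\lambda$, except with probability $2^{-N}/B$. The new gap $\Gamma'$ then satisfies

$$\Gamma'-3\mu(b+1)\le\Bigl(1-\frac1{3\mu}\Bigr)\bigl(\Gamma-3\mu(b+1)\bigr).$$

After $B$ rounds we therefore have $\Gamma\le3\mu(b+1)+1$, with probability at least $1-2^{-N}$.

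By sub-modularity,

$$r_J-r^*\le r_J-r_{J\cup F}\le\sum_{f\in F}\bigl(r_J-r_{J\cup\{f\}}\bigr).$$

So while $r_J-r^*$ is positive, each greedy addition multiplies it by at most $1-1/k$. It is at most $2^\Gamma r^*$ before step 4, and hence at most $\varepsilon r^*$ afterwards.

*Size.* We have $|J|\le KB+O(k\mu b+k\log(1/\varepsilon))$. Substituting $K=O(k\log n)$, $\mu=O(k^2\log^2n)$, $B=O(\mu\log N)$ and the value of $b$ gives the stated bound.

*Efficiency.* Proximities and hitting probabilities are computed exactly by solving rational linear systems. A loop erasure can be sampled in at most $n$ steps [13]. Given its initial part $\gamma$, ending at $u$, the next node $v\notin C\cup\gamma$ has probability proportional to the product of $P(u,v)$ and the probability of reaching $t$ from $v$ without meeting $C\cup\gamma$. The numbers of rounds, runs and queries are all polynomial in $N$. □

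### 4.3 TERRIER-L for Problem 2

**TERRIER-L Algorithm.** Shortest paths now take the place of samples, and no randomness is needed. Write $\mathrm{dist}_J$ for distances after deleting $J$.

---

**Algorithm 3.** TERRIER-L

Set $J=\emptyset$. While $\mathrm{dist}_J(s,t)\le L$, and for at most $\lceil6\mu\ln(L+2)\rceil$ rounds:

1. Put $D(v)=\mathrm{dist}_J(s,v)$, $\Gamma=L+1-D(t)$ and $\delta=\Gamma/(6\mu)$. Ignore unreachable nodes.
2. Use the heights $\lfloor D(v)/\delta\rfloor$ in an undirected graph, and the topological heights in an acyclic graph.
3. Run Alg. 1 with the following checker. It accepts $C$ if $\mathrm{dist}_{J\cup C}(s,t)>D(t)+\delta$. Otherwise, it returns $s$, the eligible nodes of a shortest simple path avoiding $J\cup C$, and $t$.
4. If a set is accepted, add it to $J$. If not, report failure.

Return $J$.

---

**Analysis of TERRIER-L.**

**Theorem 3. Effectiveness and efficiency of TERRIER-L.** *Suppose that an undirected or acyclic instance of Problem 2 has a solution of size at most $k$. Then Alg. 3 finds a solution of size $O(k^3\log^3n\,\log(L+2))$ in deterministic polynomial time. Trying every $k$ gives the approximation ratio $O(\mathrm{OPT}^2\log^3n\,\log(L+2))$.*

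**Proof:** An edge from $u$ to $v$ of length $\ell$ has reduced length $\ell+D(u)-D(v)\ge0$. The reduced lengths along a returned path sum to at most $\delta$. So each of its subpaths, from $x$ to $y$, has length at most

$$D(y)-D(x)+\delta.\tag{3}$$

In particular $D(y)\ge D(x)-\delta$, so the checker returns routes.

Let $F$ be a solution with $|F|\le k$. Every $F$-step $(x,y)$ gives a path from $x$ to $y$ that avoids $J\cup F$. If the step is not backward, its length is bounded by (3). If it is backward, the graph is undirected and $|D(x)-D(y)|<2\delta$. Its length is then at most

$$D(x)-D(y)+\delta\le D(y)-D(x)+5\delta.$$

Under P2 these bounds telescope to

$$\mathrm{dist}_{J\cup F}(s,t)\le D(t)+5\mu\delta<L+1.$$

Lengths are integers, so this contradicts the feasibility of $F$.

Every round therefore accepts at most $K$ nodes and multiplies $\Gamma$ by less than $1-1/(6\mu)$. Initially $\Gamma\le L+1$, and $\Gamma\ge1$ for as long as $J$ is infeasible. So $J$ becomes feasible within the allowed number of rounds, and $|J|=O(K\mu\log(L+2))$. The running time is polynomial by Theorem 1. □

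## 5 Analytical Evaluations

Our evaluation is by proof rather than by experiment. It addresses three questions:

- *Effectiveness:* would more greedy steps do as well?
- *Budget:* is it necessary to exceed $k$ nodes?
- *Scalability:* how does the ratio for Problem 2 grow with $n$ alone?

### 5.1 Comparison with Greedy Selection

Take a source, then $p$ layers of three nodes, one layer of two nodes, and a target. Each node has edges to all nodes of the next layer. Their weights are $4,1,1$ into a layer of three nodes, and $1$ otherwise. Add an edge of weight $(c/4)^{p+2}$ from the source to the target, so that no node cut exists.

Let $r'$ be the contribution of the layered paths to $r$. Closing the two-node layer leaves at most $4^{-p}r'$.

In an untouched three-node layer, the heavy node carries $2/3$ of the remaining layered paths, by weight. Every other node carries at most $1/2$. So the first $p$ choices of BASSET are the heavy nodes, and they leave at least $3^{-p}r'$.

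Thus, with $k=2$, greedy selection uses $p=(n-4)/3$ nodes and still exceeds $r^*$ by a factor $(4/3)^p$. For fixed $c$, TERRIER-R comes within a factor 2 with $O(\log^4n)$ nodes.

### 5.2 The Need for Extra Budget

Take an unweighted undirected graph with one source and one target, and set $c=n^{-n}/4$. If their distance after deleting $I$ is $\ell$, then

$$(1-c)(c/n)^\ell\le r_I\le c^\ell.$$

So a set that leaves a strictly smaller distance than another leaves at least three times its proximity. Solving Problem 1 with $\alpha k$ nodes would therefore approximate the length-bounded node cut within $\alpha$.

Lee [14] rules out every constant $\alpha$ under the Unique Games Conjecture, unless P = NP. A proof of that conjecture is given in the preprint [17]. Hence, when $c$ is part of the input, an unbounded budget overhead is needed under this assumption.

### 5.3 Ratios in Terms of the Graph Size

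**Corollary 1.** *Consider simple undirected or acyclic graphs with unit lengths and unit deletion costs. In deterministic polynomial time, the minimum length-bounded node cut (all nodes but $s,t$ eligible) can be approximated within $O(n^{2/5}\log^{4/5}n)$. The minimum length-bounded edge cut can be approximated within $O(n^{4/7}\log^{4/7}n)$.*

**Proof:** We may assume $L\le n$ and $k=\mathrm{OPT}\ge1$. Theorem 3 gives the ratio $O(k^2\log^4n)$.

For large $k$ we use the method of Baier et al. [2], trying every value of a parameter $\ell$. While an $s$–$t$ path of length at most $\min(\ell,L)$ exists, delete all its interior nodes, or all its edges. These paths are disjoint and each meets the optimal solution, so at most $k\ell$ elements are deleted. If $\ell<L$, finish with an ordinary minimum cut.

At that point the $s$–$t$ distance exceeds $\ell$. One of the first $\ell$ breadth-first layers is a node cut of size at most $n/\ell$. Also, some two consecutive layers among layers $0,\dots,\ell$ hold at most $2n/\ell$ nodes. The edges between them form a cut of size at most $n^2/\ell^2$. The best $\ell$ thus gives the ratio $O((n/k)^{1/2})$ for nodes and $O((n^2/k)^{1/3})$ for edges.

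Return the smaller of the two solutions. A minimum is at most any weighted geometric mean, and

$$(k^2\log^4n)^{1/5}(n/k)^{2/5}=n^{2/5}\log^{4/5}n,\qquad (k^2\log^4n)^{1/7}(n^2/k)^{2/7}=n^{4/7}\log^{4/7}n.\quad\square$$

## 6 Related Work

The closest earlier work falls into three groups.

**Gateways and interception of walks.** The model and the sub-modularity used in step 4 of Alg. 2 are from Tong et al. [18]. Related objectives appear in flow interception [4], in the interdiction of Markovian evaders [8, 9], in random-walk domination [15], and in absorbing centrality [16]. The greedy guarantees in this literature concern the gain. Extending them to the remainder by taking extra nodes is the standard covering argument [20], which pays a factor $\log(r/r^*)$. Our rounds reduce that logarithm itself geometrically. We know of no earlier guarantee for Problem 1 with a budget of $\mathrm{poly}(k,\log N)$.

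**Length-bounded cuts and interdiction.** For unit lengths, Baier et al. [2] give the ratios $O(\min\{L,n/L\})$ for nodes and $O(\min\{L,n^2/L^2,\sqrt{|E|}\})$ for edges. In the worst case these are $O(\sqrt n)$ and $O(n^{2/3})$. They also show flow–cut gaps of these orders, so Corollary 1 goes beyond the natural linear relaxation. Unlike ours, their algorithms apply to all directed graphs. Kolman [12] gives ratios in terms of treewidth. Hardness and parameterized complexity are studied in [3, 7, 10, 14].

**Augmentation and path splicing.** Steps 1–4 and 6 of Alg. 1 adapt the augmenting paths of Ford and Fulkerson [6]. Access through a checker is the implicit hitting set model [5]. Viewing a graph as a few flow paths with jumps between them also underlies flow-augmentation [11]. Describing a fault-avoiding path as a short concatenation goes back to the restoration lemma [1]. What we add is the control of repeated labels in Lemma 2, and the compression argument that bounds the number of pieces for all fault sets at once.

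## 7 Conclusion

For undirected and acyclic graphs we have shown the following: (a) at any fixed restart probability and accuracy, $\mathrm{poly}(k,\log N)$ efficiently computable gateways match the proximity left by the best $k$; (b) minimum-cardinality length-bounded cuts can be approximated within $O(\mathrm{OPT}^2\log^3n\log(L+2))$; (c) for simple graphs with unit lengths and costs, this improves the ratios of [2] by polynomial factors.

General directed graphs remain open. The obstacle is that compression may travel backward along a rail within one grade, which a directed edge need not allow. We also do not know the best exponent of $k$.
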